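# The Value of Fine-Grained Search Control

Claude

*Autonomous unpublished manuscript*

## Abstract

A game-tree search can generate successors one at a time or expand nodes completely. We ask how much the finer unit can save, under any control policy. The $n$ successors of a node are independent draws from a known, node-specific distribution, cost is the number of nodes generated, and utilities lie in $[0,1]$. When successors are evaluated exactly, any fine-grained procedure of expected cost $T$ is matched to within $\epsilon$ by a procedure that uses only complete expansions and has expected cost at most $(L+3)T$, where $L=\max(0,\ln\frac{T}{n\epsilon})$. A factor $L-3$ can be necessary when $n\ge L^2/2$. At arbitrary depth the factor is at most $5K+2L$, with an extra loss governed by how often the best move lies outside the evaluator's top $K$. For trees with independent normal increments of a common variance, this gives loss $\epsilon$ at a factor $O(\log^2(2+T/\epsilon))$, uniformly in depth and branching factor.

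## 1 Introduction

Russell and Wefald [1989] controlled game-tree search by weighing the expected benefit of each computation against its cost. Their unit of computation was the expansion of a node into all $n$ of its successors. Russell [1990] reduced the unit to one successor, treating the successors as independent draws from a known distribution. A program can then leave a node once it is refuted (pruning) or once its value is known well enough (satisficing). The change improved performance in Othello, and Russell expected satisficing to bring much larger gains in games such as Go.

How large can the gain from the finer unit be? Expanding every node that a fine-grained procedure works on multiplies its cost by at most $n$. This looks hard to improve, because the procedure may sample a few successors at each of many nodes, choosing each sample in the light of the others.

We know of no earlier general bound below $n$. The theory of optimal control [Hay et al., 2012] takes the available computations as given. The classical analyses of alpha-beta [Knuth and Moore, 1975; Pearl, 1982] find a logarithmic saving per ply on random trees, but they concern exact evaluation of the tree. The question also has practical interest, since programs with neural evaluators can evaluate all the successors of a node in one batch [Cohen-Solal and Cazenave, 2020].

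We bound the gain by converting an arbitrary fine-grained procedure into a coarse-grained one. There are four steps, taken in sections 2 to 5:

1. Show that if the best successor is nearly always among the few that look best, the others can be replaced by invented ones.
2. Use invented successors to answer most requests, and bound the number of real expansions that remain.
3. For exactly evaluated successors, show that the resulting logarithmic factor is optimal up to an additive constant when $n$ is large.
4. For deep trees with normal increments, show that the best successor is indeed among the few that look best.

Section 6 shows what happens when the assumptions fail.

Feeding an algorithm invented data until it reaches a position that matters is a technique from query complexity [Ben-David and Kothari, 2016; Gavinsky et al., 2019]. There each block of the input hides one bit, and the simulation in the second paper is close to the win/loss case of section 4.1. Here a node hides a real value, its successors have subtrees of their own, and expanding it need not reveal its value.

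## 2 The successors that matter

### 2.1 Trees and procedures

The *position* $x$ of a node is everything seen when the node is generated, including its static value and the player to move. A node at the search horizon is *terminal*, and its value is its static value. Any other node has $n\ge2$ successors, whose positions are independent draws from a known distribution $q_x$. Their subtrees grow independently in the same way. The depth is bounded, and values are defined by minimax.

Search starts from $N$ given *top-level* nodes, with values $V_1,\ldots,V_N$. It ends with a decision $a$, whose utility is
$$U(a,V_1,\ldots,V_N)\in[0,1].$$
Usually $a$ is a move and $U$ is an increasing function of $V_a$, but any measurable $U$ is allowed.

A *fine* procedure repeatedly chooses a known node and requests its next successor. A *coarse* procedure always generates all $n$ successors together. Both may be adaptive and randomized. As in Russell's experiments, cost is the number of nodes generated.

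Fix a fine procedure $A$ of expected cost $T<\infty$. A node is *opened* when its first successor is requested. Let $H$ be the expected number of nodes that $A$ opens, so that $H\le T\le nH$. For a tolerance $\epsilon>0$, put
$$L=\max\left(0,\ \ln\frac{T}{n\epsilon}\right).$$

The *grade* $r$ of a successor is the probability that another draw from $q_x$ would have a better static value for the player to move. Ties are broken by independent random labels, so grades are uniform on $[0,1]$, and low grades are good. For $1\le K\le n$, call the $K$ successors of lowest grade the *leaders*. Define
$$\eta_K=\sup_x\ \Pr(\text{no leader has the same value as its parent}\mid\text{the parent is at }x),$$
where $x$ ranges over nonterminal positions. Thus $\eta_K$ measures how often the evaluator's top $K$ moves miss every best move. Clearly $\eta_n=0$.

### 2.2 Building a list around its leaders

Consider first a min-node with terminal successors. Suppose we knew their minimum. We could put it in a random slot and fill the other slots with draws conditioned to be larger. The list would have the right distribution and the right minimum, although only one entry would be real.

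In general, let $Y$ be the ordered tuple of leaders in a sample of size $n$ from $q_x$, and let $M$ be their largest grade. Independently choose a uniformly random ordered tuple of $K$ distinct *reserved* slots, and independent *proposals* $Z_1,\ldots,Z_n$ from $q_x$. To *deal around* $Y$ is to fill the slots as follows:

1. Put $Y$ in the reserved slots.
2. In each other slot $i$, put $Z_i$ if $r(Z_i)>M$. Otherwise put a fresh draw from $q_x$ conditioned on $r>M$.

Given $Y$ and the reserved slots, the other entries are independent with distribution $q_x(\cdot\mid r>M)$. The same is true of an ordinary sample given its leaders and their slots, and those slots are uniform and independent of the leaders. Hence:

**Lemma 1.** *A list dealt around $Y$ consists of $n$ independent draws from $q_x$, and its leaders are $Y$.*

### 2.3 Searching a partly invented tree

We now define the *ideal run* of $A$. It takes place on a displayed tree, initially equal to the real tree. The top-level nodes are called *genuine*.

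When $A$ opens a genuine node, its successor list is replaced by one dealt around its real leaders. The leaders are genuine and keep their real subtrees. The other entries are *invented*, and receive fresh subtrees from the model, consisting entirely of invented nodes.

Dealing looks only at the positions of immediate successors. So, given all the lists and deals at opened nodes, the subtrees of the unopened nodes at the frontier remain independent and follow the model. By Lemma 1, each newly opened node shows a list with the ordinary distribution, given the past. Therefore the ideal run and its final displayed tree have the same joint distribution as an ordinary run and its tree.

It remains to compare displayed values with real ones. When a genuine node is opened, both its old and its new list, with their subtrees, follow the model. They have the same leaders with the same subtrees. With conditional probability at least $1-2\eta_K$, a leader is best in both lists. In that case the node's value is unchanged, and so is every top-level value.

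Summing over openings, the top-level values change with probability at most $2\eta_KH$. Since utilities lie in $[0,1]$, we have:

**Lemma 2.** *Judged by the real values, the ideal run has expected utility at least that of $A$ minus $2\eta_KH$.*

## 3 Postponing expansions

### 3.1 The coarse procedure

The ideal run needs the real leaders of every genuine node it opens. But $M$ is typically about $K/n$, so a proposal with a much higher grade will almost certainly be accepted. It can be shown without looking at the real successors.

Fix $\lambda\ge0$. The coarse procedure $B$ runs $A$, answers its requests, and returns its decision. It answers requests below invented nodes by sampling from the model.

When $A$ opens a genuine node, $B$ marks it *pending*. It draws reserved slots and proposals. It also draws an independent dummy tuple $\tilde Y$, distributed like the leaders, with largest grade $\tilde M$.[^1] Let $z$ be the lowest grade shown so far at this node, with $z=1$ initially. A request for slot $i$ of a pending node is handled by the first rule that applies:

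1. **Slot $i$ is reserved, or $r(Z_i)\le\lambda/n$.** Call this an *alarm*. Expand the real node, obtaining $Y$ and $M$. Deal around $Y$ if $M<z$, and around $\tilde Y$ otherwise.
2. **$r(Z_i)\le\tilde M$.** Deal around $\tilde Y$, without expanding.
3. **Otherwise,** show $Z_i$ as an invented successor.

After rule 1 or 2 the node is no longer pending, and the current and later requests are answered from the dealt list. Only the entries of a real $Y$ are genuine. Every genuine node shown to $A$ has therefore been generated, so $B$ is able to expand it.

[^1]: The dummy keeps the distribution of the answers exactly right. Without it, a rare error could lead $A$ into a very long search.

### 3.2 How the answers are distributed

Fix a genuine node and condition on its reserved slots and proposals. These determine the first slot that would raise an alarm. Let $z^*$ be the lowest grade among the proposals before that slot, or $1$ if there are none. The three rules show $A$ an initial part of the list dealt around
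$$Y^*=\begin{cases}Y&\text{if }M<z^*\text{ and }\tilde M<z^*,\\ \tilde Y&\text{otherwise.}\end{cases}$$

The tuples $Y$ and $\tilde Y$ are independent and identically distributed, and the condition is symmetric in them. So $Y^*$ has the distribution of $Y$, whatever the slots and proposals. Given the node's position, all these variables are independent of what happened before it was opened.

By Lemma 1, the answers that $A$ receives have exactly their ordinary distribution. In particular, $A$ makes $T$ requests on average.

### 3.3 The number of expansions

Regard each proposal, and the reserved status of each slot, as revealed only when needed. If a pending node has shown $s$ successors, its reserved slots are uniformly placed among the remaining $n-s$. The next request there raises an alarm with probability
$$h\le\frac{K}{n-s}+\frac{\lambda}{n}.$$

The first term grows with $s$, so we spread its cost over the earlier requests. Let $\Psi$ be the number of alarms so far, plus $s/(n+1)$ for each pending node. A request at a pending node increases $\Psi$, in expectation, by at most
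$$h\left(1-\frac{s}{n+1}\right)+\frac{1-h}{n+1}=\frac{h(n-s)+1}{n+1}\le\frac{K+1+\lambda}{n+1}.$$
Other requests leave $\Psi$ unchanged. The number of alarms never exceeds $\Psi$, and each alarm costs $n$. Summing over requests gives
$$E(\text{cost of }B)\le(K+1+\lambda)\,T. \tag{1}$$

### 3.4 The loss in utility

Run $B$ and the ideal run with the same real tree and the same random draws. Call a request at a pending node a *clash* if it raises no alarm and $r(Z_i)\le\max(M,\tilde M)$. Until the first clash, rule 2 never applies and every alarm finds $M<z$. The two runs therefore agree until then.

Consider a request at a pending node. Condition on everything shown or generated so far, and on there having been no clash. All that this says about the node's $M$ and $\tilde M$ is that both are below $z$. The grade $r(Z_i)$ is still uniform and independent of them. So the probability of a clash is at most
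$$2E\big((M-\lambda/n)^+\mid M<z\big)\le2\beta,\qquad\text{where }\beta=E(M-\lambda/n)^+.$$
The runs thus differ with probability at most $2\beta T$. With Lemma 2, the loss in expected utility from replacing $A$ by $B$ satisfies
$$\text{loss}\le2\eta_KH+2\beta T. \tag{2}$$

To bound $\beta$, take $0\le y\le n$ and let $S$ count the successors of grade at most $y/n$. Then
$$\Pr(M>y/n)=\Pr(S\le K-1)\le2^{K-1}E(2^{-S})\le2^{K-1}e^{-y/2}.$$
Integration gives $\beta\le2^Ke^{-\lambda/2}/n$. With $\lambda=2L+2(K+1)\ln2$, we have $2\beta T\le\epsilon$ and $K+1+\lambda\le5K+2L$. This proves the general bound.

**Theorem 1.** *In the model of section 2.1, for every fine procedure, every $1\le K\le n$ and every $\epsilon>0$, there is a coarse procedure with expected cost at most $(5K+2L)T$ and loss at most $\epsilon+2\eta_KH$.*

## 4 Performance with exact evaluations

### 4.1 The most that can be saved

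Suppose that all successors of the top-level nodes are terminal. This is the setting of Russell's formula for a partially expanded node, whose value is the minimum or maximum of its successors' evaluations. Since $U$ is arbitrary, the top-level nodes may be the frontier of any tree already built.

Take $K=1$. Then $\eta_1=0$, and $M$ is the least of $n$ uniform variables. Hence
$$\beta\le\int_{\lambda/n}^{\infty}e^{-nt}\,dt=e^{-\lambda}/n.$$
Setting $\lambda=L+\ln2$ in equations 1 and 2 gives:

**Theorem 2.** *In the model of section 2.1, suppose all successors of the top-level nodes are terminal. For every fine procedure and every $\epsilon>0$, there is a coarse procedure with expected cost at most $(L+3)T$ and loss at most $\epsilon$.*

For example, with $n=250$, $T=250{,}000$ and $\epsilon=0.01$, the factor is below $15$.

The theorem can also be read in terms of net value. If each successor costs $c>0$ units of utility, no worthwhile procedure has $T>1/c$. So coarse control comes within $\epsilon$ of the best fine-grained net value once its processor is faster by a factor $3+\max(0,\ln\frac1{cn\epsilon})$.

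It also covers the classical tree of depth $D$ with independent, identically distributed leaves and no information at interior nodes. Treat the parents of the leaves as the top-level nodes, and answer interior requests without generating anything. Each expansion by $B$ then requires at most $D$ real expansions along a path, so the factor is at most $D(L+3)$.

### 4.2 How much pruning alone can save

Fix $L\ge0$ and put $w=1/(1+e^L)\le\frac12$. The player has one safe move of value $0$ and $N$ risky moves. Each risky move is a min-node with $n$ terminal successors. Their values are normal, and each is negative with probability $p=1-w^{1/n}$. A risky move therefore has positive value, and *wins*, with probability $w$. The utility is $0$, $\frac12$ or $1$ according as the chosen move has negative, zero or positive value.

The fine procedure tries the risky moves in turn, dropping each at its first negative successor. It plays the first winning move it finds, or else the safe move. With $\pi=1-(1-w)^N$, its expected utility is $(1+\pi)/2$. It tries $\pi/w$ moves on average, at an average cost of $(1-w)/p$ each. Thus
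$$T=\frac{\pi(1-w)}{wp}=\frac{\pi e^L}{p}.$$
Take $\epsilon=\pi/(np)$, so that $\ln\frac{T}{n\epsilon}=L$.

A coarse procedure making $J$ expansions on average finds a winning move with probability at most $wJ$. If it finds none, no move has conditional expected utility above $\frac12$. Its expected utility is therefore at most $(1+wJ)/2$, and a loss of at most $\epsilon$ requires
$$nJ\ge\frac{n(\pi-2\epsilon)}{w}. \tag{3}$$
The right side equals $(np-2)T/(1-w)$. Finally, $np\ge n(1-e^{-L/n})\ge L-L^2/(2n)$. We have proved:

**Theorem 3.** *For every $n\ge2$ and $L\ge0$, there are a move-choice problem with exactly evaluated normal successors, a fine procedure, and a tolerance $\epsilon$ with $\ln\frac{T}{n\epsilon}=L$, such that every coarse procedure with loss at most $\epsilon$ has expected cost at least*
$$\big(n(1-e^{-L/n})-2\big)T.$$
*This is at least $(L-3)T$ when $n\ge L^2/2$.*

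The tolerance need not be tiny: in this range, with $L$ and $N$ large, it is about $1/L$. The fine procedure uses nothing but cutoffs. So in this range, allowing satisficing and every other control strategy raises the worst-case factor by at most an additive $6$.

## 5 Obtaining a bound for deep trees

Now let the static value of each successor be that of its parent plus an independent normal increment. The increments have a common positive variance, and their mean may depend on depth. The players alternate, and below each top-level node the horizon lies at a fixed depth. This is the incremental model of game trees [Newborn, 1977; Devroye and Kamoun, 1996], with the normal distribution that Russell used. To apply Theorem 1 we must bound $\eta_K$.

### 5.1 The number of successors above a level

Shifting and scaling do not affect which successor is best, so take the increments $X_i$ to be standard normal. Let $R_d$ be the amount by which a node's value exceeds its static value, from the mover's point of view, when $d$ plies remain. Then $R_0=0$ and
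$$R_d=\max_{i\le n}(X_i-R_i'),$$
where the $R_i'$ are independent copies of $R_{d-1}$, independent of the $X_i$.[^2]

Put $\Lambda(t)=n\Pr(X>t)$. Define $t_n$ by $\Lambda(t_n)=1$, and let $G(y)=\Lambda(t_n-y)$. The function $G$ increases from $0$ to $n$, with $G(0)=1$. It is log-concave, so for $y\ge0$ the ratio $G(s+y)/G(s)$ is non-increasing in $s$. Consequently, for all real $s$ and $y$,
$$G(s+y)\le\max(1,G(s))\,\max(1,G(y)). \tag{4}$$

Fix $\gamma=13000$. For $n>\gamma$, define $y_0$ by $G(y_0)=\gamma$. We claim that for all $n$ above some absolute constant $n_0$,
$$G(y_0+y)/\gamma\ge\sqrt{G(y)}\qquad(y\ge0). \tag{5}$$

If $G(y)\ge\gamma^2$, this follows from monotonicity. Otherwise $G(y_0+y)\le\gamma^3$ by equation 4. On the interval where $1\le G\le\gamma^3$, the derivative of $\ln G$ is a normal hazard rate, and is uniformly $(1+o(1))\sqrt{2\ln n}$. For large $n$ it varies there by a factor of at most $2$. Comparing its integrals over $[y_0,y_0+y]$ and $[0,y]$ gives equation 5. Assume for now that $n>n_0$.

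[^2]: The same recursion, with different increments, arises in the random assignment problem. There Aldous [2001] found that the $k$th cheapest edge at a vertex is used with limiting probability $2^{-k}$.

### 5.2 How far a value can fall

A successor that looks poor can be best only if its parent's value, or its own, is unusually low for the player to move there. We show that such values are rare at every depth.

Let $m_0=0$. For $d\ge1$, let $R'$ be a copy of $R_{d-1}$ and define $m_d$ by $E\Lambda(m_d+R')=1$. We have
$$\Pr(R_d\le t)=\big(1-E\Lambda(t+R')/n\big)^n, \tag{6}$$
so $\Pr(R_d\le m_d)\ge\frac14$ for every $d\ge0$. Measure the shortfall of $R_d$ by
$$\zeta_d=\max\big(1,G(m_d-R_d)\big).$$
We prove by induction that
$$\Pr(\zeta_d>t)\le\min\big(e^{-\sqrt t/2},\ e^{-t/(2\gamma)}\big)\qquad(t\ge1). \tag{7}$$

This holds for $d=0$, because $\zeta_0=1$. For $d\ge1$, let $\zeta'$ be the shortfall of $R'$, and put
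$$s=t_n-m_d-R',\qquad \xi=G(s)=\Lambda(m_d+R').$$
Since $R'\le m_{d-1}$ with probability at least $\frac14$, we have $1=E\xi\ge\frac14G(t_n-m_d-m_{d-1})$. Equation 4 then gives
$$\xi\le4\zeta'. \tag{8}$$
By the first bound in the induction hypothesis,
$$E\xi^2\le16\left(1+\int_0^\infty2te^{-\sqrt t/2}\,dt\right)=6160.$$
Hence $E(\xi;\ \xi>\gamma)\le6160/\gamma<\frac12$, and so $E(\xi;\ \xi\le\gamma)\ge\frac12$.

When $\xi\le\gamma$ we have $s\le y_0$. For $y\ge0$, log-concavity then gives $G(s+y)\ge\xi\,G(y_0+y)/\gamma$. By equation 6,
$$\Pr(R_d\le m_d-y)\le e^{-E\,G(s+y)}\le e^{-G(y_0+y)/(2\gamma)}.$$
For $1\le t<n$, choose $y$ with $G(y)=t$. Equation 5 and monotonicity give $G(y_0+y)/\gamma\ge\max(\sqrt t,\ t/\gamma)$, which proves equation 7. For $t\ge n$ its left side is zero. The induction is complete.

### 5.3 The rank of the best successor

Let $\rho_i=\Lambda(X_i)$. This is $n$ times the grade of successor $i$. It is uniform on $[0,n]$ and independent of that successor's shortfall $\zeta_i'$. Let $I$ be the best successor. Take $16\le K\le n$, put $t=\sqrt K/4$, and choose $y$ with $G(y)=t$.

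Except with probability $e^{-t/(2\gamma)}$, we have $R_d\ge m_d-y$. Then $X_I\ge m_d-y+R_I'$, and equations 4 and 8 give $\rho_I\le4t\zeta_I'$. By equation 7, the expected number of successors with $4t^2<\rho_i\le4t\zeta_i'$ is at most
$$4t\,E(\zeta'-t)^+\le8\gamma t\,e^{-t/(2\gamma)}.$$
Outside these two events, $\rho_I\le4t^2=K/4$.

If $I$ is then not a leader, at least $K$ successors have $\rho_i\le K/4$. This has probability at most $\binom nK(K/4n)^K\le(e/4)^K$. Altogether,
$$\eta_K\le(1+2\gamma\sqrt K)\,e^{-\sqrt K/(8\gamma)}+(e/4)^K.$$

In the omitted cases, $K<16$ or $n\le n_0$, the value of $K$ is bounded by an absolute constant. So there are absolute constants $C_1,C_2>0$ such that, at every depth and branching factor,
$$\eta_K\le C_1e^{-C_2\sqrt K}. \tag{9}$$

Now put $\ell=\ln(2+H/\epsilon)$ and $K=\min(n,\lceil C_3\ell^2\rceil)$. For a large enough absolute constant $C_3$, equation 9 and $\eta_n=0$ give $2\eta_KH\le\epsilon/2$. Apply Theorem 1 with tolerance $\epsilon/2$. Its logarithmic term is $O(\ell)$, because $T\le nH$. We obtain:

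**Theorem 4.** *In the normal incremental model with common variance, for every fine procedure and every $\epsilon>0$, there is a coarse procedure with loss at most $\epsilon$ and expected cost at most*
$$C\ln^2(2+H/\epsilon)\;T.$$
*The constant $C$ is independent of the depth, the branching factor and the procedure.*

The constant produced by this proof is very large, so Theorem 4 describes a rate of growth and gives no useful numerical estimate.

## 6 Where larger savings come from

**Dependent successors.** Alter the game of section 4.2 so that the successors of a risky move are all positive with probability $w$, and otherwise all negative. One successor now decides each move, so the fine procedure costs $T=\pi/w$. Equation 3 still holds for any $\epsilon$. The factor is therefore at least $n(1-2\epsilon/\pi)$, which is close to $n$ when $\epsilon$ is small and $N$ is large. This is an extreme case of a distribution $q$ whose parameters are learned from the successors, an extension that Russell [1990] sets aside in a footnote.

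**A weak evaluator.** For general utilities, the linear dependence on $K$ in Theorem 1 is necessary. Take $8\le K\le n$ and a single top-level min-node. With probability $K/(4n)$, a successor is a *candidate*: a max-node whose static value $u$ is uniform on $[0,1]$. Otherwise it is terminal with value $2$. Each successor of a candidate is terminal, with value $u$ with probability $K^{-1/n}$ and value $2$ otherwise. A candidate is thus *live*, with value $u$, with probability $1/K$.

The utility is $1$ for correctly naming a top-level value below $2$, and $0$ otherwise. A fine procedure can name the static value of the first candidate it finds. Then $H=1$ and $T\le4n/K$. It succeeds if there is a candidate, the first one is live, and no later one is. This has probability at least $(1-e^{-2})\cdot\frac1K\cdot\frac34>\frac1{2K}$.

A coarse procedure can succeed only by expanding the top-level node and naming a live candidate. Each candidate it expands is live with probability $1/K$, and so is an unexpanded candidate that it names. With $J$ expansions on average, it therefore succeeds with probability at most $J/K$. A loss of at most $1/(4K)$ requires cost at least $n/4\ge KT/16$.

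The leaders include every candidate unless there are more than $K$ candidates, so $\eta_K\le(e/4)^K$. For $\epsilon=1/(8K)$ and large $K$, the loss allowed by Theorem 1 is at most $1/(4K)$, while $L\le\ln32$. The factor in that theorem therefore has the right order.

## 7 Conclusions

When successors are independent draws from a known distribution and are evaluated exactly, generating them singly saves at most a logarithmic factor, however many there are. Most successors are unremarkable, and the model can supply unremarkable successors as well as the game can. The same reasoning extends to deep trees whenever the evaluator reliably places the best move near the top.

These results count generated nodes only. The procedure $B$ is not charged for running $A$ or for sampling from the model, and we make no claim that an existing coarse algorithm such as MGSS* attains the bounds. The results also assume that successors arrive in random order at min- and max-nodes. A plausible move generator, or partial expansion of chance nodes, falls outside them.

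Two questions remain. For deep normal trees, there is a gap between the logarithm of Theorem 3 and the squared logarithm of Theorem 4. And the weak-evaluator example asks for an exact value, so it leaves open whether any assumption on the evaluator is needed when the only task is to choose a move.

## References

Aldous, D. (2001). The ζ(2) limit in the random assignment problem. *Random Structures and Algorithms* 18.

Ben-David, S. and Kothari, R. (2016). Randomized query complexity of sabotaged and composed functions. arXiv:1605.09071.

Cohen-Solal, Q. and Cazenave, T. (2020). Minimax strikes back. arXiv:2012.10700.

Devroye, L. and Kamoun, O. (1996). Random minimax game trees. In *Random Discrete Structures*, Springer.

Gavinsky, D., Lee, T., Santha, M. and Sanyal, S. (2019). A composition theorem for randomized query complexity via max-conflict complexity. *Proc. ICALP*.

Hay, N., Russell, S., Tolpin, D. and Shimony, S. E. (2012). Selecting computations: theory and applications. *Proc. UAI*.

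Knuth, D. E. and Moore, R. W. (1975). An analysis of alpha-beta pruning. *Artificial Intelligence* 6.

Newborn, M. M. (1977). The efficiency of the alpha-beta search on trees with branch-dependent terminal node scores. *Artificial Intelligence* 8.

Pearl, J. (1982). The solution for the branching factor of the alpha-beta pruning algorithm and its optimality. *Communications of the ACM* 25.

Russell, S. (1990). Fine-grained decision-theoretic search control. *Proc. UAI*.

Russell, S. and Wefald, E. (1989). On optimal game-tree search using rational meta-reasoning. *Proc. IJCAI*.
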